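# The probability of winning Minesweeper at low density

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fix a dimension $d\ge2$. On every box whose sides are at least $24\cdot2^d$, and for every mine density $p\le1/2$, we show that the best possible probability of winning Minesweeper is $\exp(-(1+O(p))\Lambda)$ for an explicit polynomial $\Lambda$. A linear time algorithm achieves this estimate. On an $a\times b$ rectangle, $\Lambda=p+4(a+b)p^4+abp^6$. This determines the limit at criticality in Louf's phase transition, corrects its location for long rectangles, and extends it to higher dimensions.

**Keywords:** Minesweeper, phase transition, boundary effects, large deviations

## 1 Introduction

In Minesweeper, mines are concealed in some cells of a grid, and the player must uncover all the other cells. Uncovering a mine loses the game. Uncovering an empty cell displays the number of mines next to it.

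Much of the mathematical work on the game concerns its worst-case complexity. Testing the consistency of a position is NP-complete [6], and the inference problem is coNP-complete [8, 10]. For random mines, Mossel [9] studied survival on $\mathbb Z^d$, and Dempsey and Guinn [2] observed a phase transition in simulations.

The closest earlier work is that of Louf [7]. His Theorem 1 concerns a rectangle with $n$ cells, both of whose sides tend to infinity, with independent mines of density $p$. It states that the optimal winning probability tends to $1$ for $p\ll n^{-1/6}$, where a linear time algorithm suffices, and to $0$ for $p\gg n^{-1/6}$. For $p\sim cn^{-1/6}$, his argument places it asymptotically between $e^{-2c^6}$ and $(1+e^{-2c^6})/2$.

In this paper, we find the asymptotics of the logarithm of this probability whenever $p\to0$, in every dimension $d\ge2$ and uniformly in the shape of the grid. Let $G$ be a box with sides $L_1,\dots,L_d$ and $n$ cells. Let $M_{G,p}$ contain each cell independently with probability $p$, and set
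$$W(G,p)=\max_{\text{algorithms }\mathcal A}\mathbb P(\mathcal A\text{ solves }M_{G,p}).$$

The answer has one term for each dimension of a face of $G$. Given $1\le k\le d$, put $\nu_i=3$ for $i\le k$ and $\nu_i=2$ for $i>k$. Define
$$m_k=\min_{\varnothing\ne I\subset\{1,\dots,d\}}\Big(2^{|I|-1}+\prod_{i\in I}(\nu_i-1)\prod_{i\notin I}\nu_i\Big),\tag{1}$$
and let $c_k$ be the number of sets $I$ attaining the minimum. Finally, let
$$V_k=2^{d-k}\sum_{|J|=k}\ \prod_{i\in J}L_i,\qquad \Lambda=p+\sum_{k=1}^dc_kV_k\,p^{m_k}.$$
For instance,
$$\begin{aligned}\Lambda&=p+4(a+b)p^4+abp^6&&\text{on an }a\times b\text{ rectangle},\\ \Lambda&=p+12Lp^5+18L^2p^8+L^3p^{12}&&\text{on an }L\times L\times L\text{ cube}.\end{aligned}$$

**Theorem 1.** *For every $d\ge2$ there are a constant $C$ and a linear time algorithm $\mathcal A^*$, which does not depend on $p$, with the following property. If all sides of $G$ are at least $24\cdot2^d$ and $p\le1/2$, then*
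$$e^{-(1+Cp)\Lambda}\le\mathbb P(\mathcal A^*\text{ solves }M_{G,p})\le W(G,p)\le e^{-(1-Cp)\Lambda}.$$

No relation between $p$ and $n$ is assumed. Below criticality, when $\Lambda\to0$, we obtain $1-W\sim\Lambda$. Above criticality, we obtain $-\log W\sim\Lambda$ however slowly $p$ tends to $0$. We also obtain the full profile of the transition.

**Corollary 2.** *Fix $d\ge2$ and let $n\to\infty$, with all sides at least $24\cdot2^d$. Then $W(G,p)=e^{-\Lambda}+o(1)$ uniformly in $p\in[0,1]$. In particular, there is a coarse phase transition at $p=\Theta(\min_{1\le k\le d}V_k^{-1/m_k})$. On an $a\times b$ rectangle with $p\sim cn^{-1/6}$ and $(a+b)n^{-2/3}\to\beta<\infty$,*
$$W(G,p)\to\exp(-c^6-4\beta c^4).$$

On a square the limit is therefore $e^{-c^6}$. Corollary 2 also shows that [7, Theorem 1] needs a restriction on the shape. Its proof uses the assertion that no mine lies near the border [7, Lemma 11], which holds with high probability only if $(a+b)p\to0$. For $a\le b$, our result confirms the statement of that theorem when $b=O(a^2)$. When $b\gg a^2$, the transition occurs earlier, at $p=\Theta(b^{-1/4})$.

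In higher dimensions the border matters even on a cube.

**Corollary 3.** *Fix $d\ge2$. On the cube of side $L\to\infty$, the transition occurs at $p=\Theta(L^{-\theta_d})$, where $\theta_d=\max_kk/m_k$. We have $\theta_2=1/3$, $\theta_3=1/4$, $\theta_4=1/5$, and*
$$\theta_d=\tfrac4{145}\,2^{-(d-11)/2}\ \text{ for odd }d\ge11,\qquad \theta_d=\tfrac5{499}\,2^{-(d-14)/2}\ \text{ for even }d\ge14.$$
*In these last two cases the maximum is attained only at $k=4$ and only at $k=5$, respectively.*

We take from [7] the plan of finding the smallest ambiguous patterns and solving small islands of mines one at a time. The main new ingredient is a linear relaxation of ambiguity, which we solve exactly in every dimension and along every face of positive dimension. Linear algebra was used earlier for a different uniqueness question about Minesweeper by German and Lakshtanov [3].

Section 2 contains the definitions, and Section 3 classifies the smallest ambiguous patterns. Section 4 proves Theorem 1 and its corollaries. Section 5 deduces a hitting time property for the process in which mines arrive one by one.

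## 2 Definitions

Throughout, $d\ge2$ is fixed and implicit constants depend only on $d$. We put $m_0=1$. The product in (1) increases strictly with $k$, and for $k=d$ it is at least $3\cdot2^{d-1}$ unless $I$ is the full set. Hence
$$m_0<m_1<\dots<m_d=3\cdot2^{d-1}.$$
Set $D=8m_d$. The grid is $G=\prod_i\{0,\dots,L_i-1\}$, where $L_i\ge2D=24\cdot2^d$ for all $i$.

Distances are taken in the supremum norm. The *neighborhood* $N(x)$ is the set of cells within distance $1$ of $x$, and $N(B)=\bigcup_{x\in B}N(x)$. The words *first* and *last*, applied to a set of cells, refer to the lexicographic order.

A *mine assignment* is a set $M\subset G$. The *clue* at $x\notin M$ is $|M\cap N(x)|$. An *algorithm* reveals cells one at a time, using the clues seen so far. It *solves* $M$ if it reveals all of $G\setminus M$ without revealing a mine. The first move is compulsory, which matters only when $M=G$. A randomized algorithm is a mixture of deterministic ones, so we consider only the latter.

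A *space* $X$ is a finite product of copies of $\mathbb Z$ (the *free* directions) and of $\mathbb N=\{0,1,\dots\}$ (the *wall* directions). A *$k$-face* $F$ of $G$ is obtained by freezing $d-k$ coordinates, each at one of its two extreme values. Thus $V_k$ is the sum of the sizes of the $k$-faces, with $V_0=2^d$. After reflections that send the frozen values to $0$, we view $G$ as a subset of a space $X_F$ whose wall directions are the frozen ones.

All functions on a space are real and finitely supported. The *clue operator* is
$$Tf(x)=\sum_{y\in N(x)}f(y).$$
If $x$ is the last cell of $\operatorname{supp}f$, then
$$Tf\big(x+(1,\dots,1)\big)=f(x)\ne0.\tag{2}$$
In particular, $T$ is injective.

Given a direction $i$, the *slice* $f_\ell$ at *height* $\ell$ is the restriction of $f$ to $\{x_i=\ell\}$, viewed as a function of the other coordinates. In a wall direction we put $f_{-1}=0$. Then
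$$(Tf)_\ell=T(f_{\ell-1}+f_\ell+f_{\ell+1}).\tag{3}$$
Let $f_b$ and $f_t$ be the bottom and top nonzero slices. By (3), $(Tf)_{t+1}=T(f_t)\ne0$. Likewise $(Tf)_{b-1}=T(f_b)\ne0$, unless $i$ is a wall direction and $b=0$.

## 3 Ambiguous patterns

A *state* in a space $X$ is a pair of finite sets $M\subset H$, the mines and the hidden cells. A *candidate* is a set $M'\subset H$ such that $T\mathbf 1_{M'}=T\mathbf 1_M$ outside $H$. A cell is *undecided* if it belongs to some candidates but not to all. The state is *ambiguous* if every cell of $H$ belongs to a candidate and some cell is undecided. We then call $M$ an *ambiguous pattern*.

The smallest examples are best described by functions. Set
$$\operatorname{Pat}(f)=\{x:f(x)>0\}\cup\{x:f(x)=0,\ Tf(x)\ne0\}.$$
Let $\nu_i=3$ in free directions and $\nu_i=2$ in wall directions. For a possibly empty set $I$ of directions, put
$$\pi(I)=\lfloor2^{|I|-1}\rfloor,\qquad\rho_X(I)=\prod_{i\in I}(\nu_i-1)\prod_{i\notin I}\nu_i.$$

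Write $e_a$ for the indicator function of the integer $a$. A *checkerboard of type $I$* is a nonzero multiple of a tensor product $\bigotimes_i\chi_i$ whose factors are as follows. The position $a$ may depend on $i$.

| direction | $\chi_i$ | $T\chi_i$ |
|---|---|---|
| free, $i\in I$ | $e_a-e_{a+1}$ | $e_{a-1}-e_{a+2}$ |
| free, $i\notin I$ | $e_a$ | $e_{a-1}+e_a+e_{a+1}$ |
| wall, $i\in I$ | $e_0-e_1$ | $-e_2$ |
| wall, $i\notin I$ | $e_0$ | $e_0+e_1$ |

If $\chi$ has type $I\ne\varnothing$, then $\chi$ and $T\chi$ have disjoint supports. Hence
$$\operatorname{Pat}(\chi)=\{\chi>0\}\sqcup\operatorname{supp}T\chi,\qquad|\operatorname{Pat}(\chi)|=\pi(I)+\rho_X(I).$$
The patterns $\operatorname{Pat}(\chi)$ and $\operatorname{Pat}(-\chi)$ give the same clues outside their union, so both are ambiguous.

When $X$ has dimension $d$ and $k\ge1$ free directions, we call $\chi$ *optimal* if $I\neq\varnothing$ and $\pi(I)+\rho_X(I)=m_k$. There are $c_k$ optimal types.

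```
* . . *
. + - .      * . . *      * * *
. - + .      . + - .      . + .
* . . *      . - + .      . - .
             =======      =====
```

*Figure 1. The optimal checkerboards for $d=2$, in the bulk and along a wall. Stars mark the support of $T\chi$. The first gives the two patterns of [7]. The other two are forced guesses familiar to players.*

The following result extends [7, Proposition 3], which is the case $d=k=2$.

**Proposition 4.** *Let $M\subset H$ be an ambiguous state in a space of dimension $d\ge2$ with $k$ free directions.*

- *If $k=0$, then $|M|\ge2$.*
- *If $k\ge1$, then $|M|\ge m_k$. In case of equality, $M=\operatorname{Pat}(\chi)$ for an optimal checkerboard $\chi$ whose support is the set of undecided cells.*

We deduce it from a statement about real functions.

**Proposition 5.** *Let $f\ne0$ be a function on a space of dimension $d\ge2$ with $k\ge1$ free directions. Then $|\operatorname{Pat}(f)|\ge m_k$, with equality only if $f$ is an optimal checkerboard.*

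Before proving these propositions, we record a consequence.

**Lemma 6.** *Let $\chi,\chi'$ be optimal checkerboards on the same space, with values in $\{0,\pm1\}$. If $\operatorname{Pat}(\chi)=\operatorname{Pat}(\chi')$, then $\chi=\chi'$.*

*Proof.* Call the common pattern $B$, and let $f=\chi+2\chi'$. Both checkerboards are nonnegative on $B$ and nonpositive elsewhere, so $|f|=|\chi|+2|\chi'|$. Moreover $Tf$ is supported in $B$. Thus $\operatorname{Pat}(f)\subset B$, and $f$ is a checkerboard by Proposition 5. It follows that $|f|$ is constant on its support. This forces $\chi$ and $\chi'$ to have the same support, and their signs agree there. ∎

### 3.1 Proof of Propositions 4 and 5

We use the three counts
$$P(f)=|\{f>0\}|,\qquad Q(f)=|\{f=0,\ Tf\ne0\}|,\qquad R(f)=|\operatorname{supp}Tf|.$$
Then $|\operatorname{Pat}(f)|=P(f)+Q(f)$ and $Q(f)\le R(f)$. In positive dimension, (2) gives $Q(f)\ge1$ for $f\ne0$. Note also that $P(h)\le P(f)$ whenever $h$ is a sum of distinct slices of $f$.

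We begin with two lemmas that hold in spaces of any dimension.

**Lemma 7.** *Suppose that $f\ne0$ and that $Tf$ has fewer than $\nu_i$ nonzero slices in direction $i$. Then, with the last factor in direction $i$,*
$$f=g\otimes\sum_{q=0}^{K-1}(e_{b+3q}-e_{b+3q+1})$$
*for some $g$, $b$ and $K\ge1$, where $b=0$ if $i$ is a wall direction. The nonzero slices of $Tf$ are $-Tg$ at height $b+3K-1$ and, if $i$ is free, $Tg$ at height $b-1$.*

*Proof.* Let $f_b,f_t$ be the bottom and top nonzero slices. If $i$ is free, $Tf$ is nonzero at heights $b-1$ and $t+1$, and hence at no other height. If $i$ is a wall direction, $Tf$ is nonzero only at height $t+1$, which forces $b=0$.

In both cases, (3) and injectivity give $f_{\ell-1}+f_\ell+f_{\ell+1}=0$ for $b\le\ell\le t$. With $g=f_b$, the sequence $f_b,\dots,f_{t+1}$ therefore reads $g,-g,0,g,-g,0,\dots$. Since $f_{t+1}=0$, the result follows. ∎

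The next lemma says that making $R$ small costs positive values, and that only checkerboards achieve the best trade.

**Lemma 8.** *For every $f\ne0$ on a space $X$, there is a set $I$ of directions such that*
$$P(f)\ge\pi(I),\qquad R(f)\ge\rho_X(I),$$
*and such that either one of these inequalities is strict or $f$ is a checkerboard of type $I$.*

*Proof.* If $f$ has constant sign, take $I=\varnothing$. Then $\operatorname{supp}Tf=N(\operatorname{supp}f)$ has at least $\prod_i\nu_i$ cells. Equality requires the support to be a single cell whose wall coordinates are zero. This covers dimension $0$.

We now argue by induction on the dimension, and assume that $f$ takes both signs. Fix a direction $i$, let $X'$ be the product of the other factors, and set $h_\ell=f_{\ell-1}+f_\ell+f_{\ell+1}$ for each height $\ell$ of $X$.

*Suppose that fewer than $\nu_i$ of the $h_\ell$ are nonzero.* In the notation of Lemma 7,
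$$P(f)=K|\operatorname{supp}g|,\qquad R(f)=(\nu_i-1)R(g).$$
Choose $g'\in\{g,-g\}$ with $2P(g')\le|\operatorname{supp}g|$, and let $I'$ be the set given by induction for $g'$. Then
$$|\operatorname{supp}g|\ge\max(1,2\pi(I'))=2^{|I'|},$$
so $I=I'\cup\{i\}$ satisfies both inequalities. If both are equalities, then $K=1$, $R(g')=\rho_{X'}(I')$ and $|\operatorname{supp}g|=2^{|I'|}$. The last identity gives $P(g')\le\pi(I')$. Hence $g'$ is a checkerboard of type $I'$, and $f$ is a checkerboard of type $I$.

*Suppose that at least $\nu_i$ of the $h_\ell$ are nonzero.* Induction gives a set $I_\ell$ for each of them. If $I=I_\ell$ minimizes $\rho_{X'}$ among these sets, then
$$P(f)\ge P(h_\ell)\ge\pi(I),\qquad R(f)=\sum_{\ell'}R(h_{\ell'})\ge\nu_i\,\rho_{X'}(I)=\rho_X(I).$$
We are done unless equality holds throughout for every minimizing $\ell$. In that case exactly $\nu_i$ of the $h_\ell$ are nonzero, and all of them are minimizing. Each satisfies $R(h_\ell)=\rho_{X'}(I_\ell)$ and $P(h_\ell)=\pi(I_\ell)=P(f)>0$. Thus each is a checkerboard of nonempty type, and takes both signs.

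The top slice $f_t=h_{t+1}$ now accounts for all positive values of $f$, so every other slice is nonpositive. If $i$ is free, the bottom slice $f_b=h_{b-1}$ has a positive value, so $b=t$. If $i$ is a wall direction and $t\ge1$, then $h_{t-1}$, $h_t$ and $h_{t+1}$ are all pointwise at most $f_t$. All three are then nonzero, contradicting $\nu_i=2$, so $t=0$. In both cases $f=f_t\otimes e_t$ is a checkerboard of type $I_{t+1}$. ∎

*Proof of Proposition 5.* Call a free direction *flat* if $f$ has only one nonzero slice in it. Removing $s$ flat directions leaves a function $g$ on a space $Y$ of dimension $d-s$. Put $w=3^s$. The function $Tf$ consists of $w$ parallel copies of $Tg$, and $f$ vanishes on all but the central copy. Hence
$$|\operatorname{Pat}(f)|=P(g)+Q(g)+(w-1)R(g).\tag{4}$$
By the definition of $m_k$,
$$\pi(I)+w\rho_Y(I)\ge m_k\quad\text{for every nonempty set }I\text{ of directions of }Y.\tag{5}$$

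**Case 1: $k=d$, and at least $d-1$ directions are flat.** Remove $d-1$ flat directions, so that $Y=\mathbb Z$ and $w=3^{d-1}$. Then $Q(g)\ge2$. By Lemma 8, either $R(g)\ge3$, or $R(g)\ge2$ and $P(g)\ge1$. Either way, (4) is at least $2w+1>3\cdot2^{d-1}=m_d$.

Outside Case 1, we remove all flat directions. Two possibilities remain.

**Case 2: $Y=Y'\times\mathbb Z$ with $\dim Y'\ge1$.** Call the last direction $i$, and let $g_b,g_t$ be the bottom and top nonzero slices in it. Since $i$ is not flat, $b<t$.

Every set $I$ of directions of $Y'$ satisfies $\pi(I)+w\rho_{Y'}(I)\ge m_k/2$. For $I\ne\varnothing$, this is (5) applied to $I\cup\{i\}$. For $I=\varnothing$, the left side is at least its value at a singleton.

The slices of $Tg$ at heights $b-1$ and $t+1$ give $Q(g)\ge R(g_b)+R(g_t)$. By Lemma 8,
$$|\operatorname{Pat}(f)|\ge P(g)+wQ(g)\ge\sum_{\ell\in\{b,t\}}\big(P(g_\ell)+wR(g_\ell)\big)\ge m_k.$$
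Suppose that equality holds. Then:

- (a) $g_b$ and $g_t$ are checkerboards, possibly of empty type;
- (b) $g_\ell\le0$ for $b<\ell<t$;
- (c) at heights $b,\dots,t$, the function $Tg$ vanishes wherever $g$ does.

We first show that $t=b+1$. Let $g'$ be the top nonzero slice of $g$ in a direction other than $i$. On the next slice in that direction, $g$ vanishes and $Tg$ equals $Tg'$. By (c), in direction $i$ the function $Tg'$ can be nonzero only at heights $b-1$ and $t+1$. By Lemma 7, the slices of $g'$ at heights $b,\dots,t$ read $u,-u,0,\dots,u,-u$ for some $u\ne0$. If $t>b+1$, both $u$ and $-u$ occur strictly between $b$ and $t$, contradicting (b).

Next put $h=g_b+g_t$, and suppose that $h\ne0$. By (3) and (c),
$$\operatorname{supp}Th\subset\operatorname{supp}g_b\cap\operatorname{supp}g_t.\tag{6}$$
In a free direction, $\operatorname{supp}Th$ would contain two cells whose heights differ by at least $2$, which (a) and (6) exclude. So $Y'$ has only wall directions. By (2), $\operatorname{supp}Th$ contains a cell with all coordinates positive. Hence the types of $g_b$ and $g_t$ contain every direction of $Y'$. Thus $g_b$, $g_t$ and $h$ are proportional, and $\operatorname{supp}Th$ is disjoint from their common support. This contradicts (6).

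Therefore $g=g_b\otimes(e_b-e_{b+1})$, and $f$ is a checkerboard of nonempty type. It is optimal because $|\operatorname{Pat}(f)|=m_k$.

**Case 3: $Y=\mathbb N^j$ with $j\ge1$.** Here $w=3^k\ge3$. For $0\le r\le j$, put
$$\gamma_r=\lfloor2^{r-1}\rfloor+w2^{j-r}.$$
By (5), $\gamma_r\ge m_k$ for $r\ge1$. Also $\gamma_0>\gamma_1$.

Suppose first that $Q(g)=R(g)$. By (4) and Lemma 8,
$$|\operatorname{Pat}(f)|=P(g)+wR(g)\ge\gamma_{|I|}\ge m_k$$
for the set $I$ given by that lemma. Equality forces $I\ne\varnothing$ and $g$ to be a checkerboard of type $I$, as required.

Suppose next that $Tg$ has at least three nonzero slices in some direction. Let $r\le j$ be the largest integer with $\lfloor2^{r-1}\rfloor\le P(g)$. Each of these slices is $Th$ for a nonzero function $h$ on $\mathbb N^{j-1}$ with $P(h)\le P(g)$. Lemma 8 gives $R(h)\ge2^{j-1-r}$. Since $\frac32(w-1)\ge w$,
$$|\operatorname{Pat}(f)|\ge\lfloor2^{r-1}\rfloor+1+\tfrac32(w-1)2^{j-r}>\gamma_r\ge m_k.$$

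In the remaining situation, $Tg$ has at most two nonzero slices in each direction, and some cell $a$ satisfies $g(a)\ne0$ and $Tg(a)\ne0$. Fix a direction $i$, with top nonzero slice $g_t$. The nonzero slices of $Tg$ are at the distinct heights $a_i$ and $t+1$. So $g_{\ell-1}+g_\ell+g_{\ell+1}=0$ at every other height $\ell\ge0$.

Read downwards, these relations show that $g_\ell$ is a multiple of $g_t$ for $\ell\ge a_i$. Read upwards, they show that $g_\ell$ is a multiple of $g_0$ for $\ell\le a_i$. Since $g_{a_i}\ne0$, all slices of $g$ are multiples of $g_{a_i}$. The two nonzero slices of $Tg$ therefore have the same support.

This holds in every direction, so $\operatorname{supp}Tg$ is a product of $j$ sets of size two. Hence
$$|\operatorname{Pat}(f)|\ge1+(w-1)2^j>1+w2^{j-1}=\gamma_1\ge m_k.\qquad∎$$

*Proof of Proposition 4.* Summing over all candidates $M'$, set
$$f=\sum_{M'}(\mathbf 1_M-\mathbf 1_{M'}).$$
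This function is nonnegative on $M$, strictly negative on $H\setminus M$, and zero outside $H$. Its support is the nonempty set of undecided cells. Since $Tf$ vanishes outside $H$, we have $\operatorname{Pat}(f)\subset M$. For $k\ge1$, Proposition 5 finishes the proof.

For $k=0$, let $x$ be the last cell of $\operatorname{supp}f$. By (2), $x+(1,\dots,1)\in\operatorname{Pat}(f)$. A positive value of $f$ provides a second element. If instead $f\le0$, then $x+(1,0,\dots,0)$ is a second element. ∎

### 3.2 Discussion

Evaluating (1) in small dimensions gives the following values.

| $d$ | $(m_1,\dots,m_d)$ | $(c_1,\dots,c_d)$ |
|---|---|---|
| 2 | $(4,6)$ | $(2,1)$ |
| 3 | $(5,8,12)$ | $(1,3,1)$ |
| 4 | $(7,10,16,24)$ | $(1,2,4,1)$ |

We have not classified the ambiguous patterns at a corner. The bound $|M|\ge2$ suffices, because there are only $2^d$ corners and the first move already fails with probability $p$.

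## 4 Proof of the main theorem

### 4.1 Preliminaries

We use two published inequalities.

*Harris's inequality* [4]. Decreasing events under a product measure on $\{0,1\}^G$ are positively correlated. In particular, for any family $\mathcal F$ of subsets of $G$,
$$\mathbb P(M_{G,p}\text{ contains no member of }\mathcal F)\ge\prod_{B\in\mathcal F}(1-p^{|B|}).\tag{7}$$

*Suen's inequality*, in Janson's form [5]. Let finitely many events $E_\alpha$ be indexed by the vertices of a graph. Assume that two disjoint subfamilies are independent whenever no edge joins them. Put
$$\mu=\sum_\alpha\mathbb P(E_\alpha),\qquad\Delta=\sum_{\text{edges }\{\alpha,\beta\}}\mathbb P(E_\alpha\cap E_\beta),\qquad\delta=\max_\alpha\sum_{\beta\sim\alpha}\mathbb P(E_\beta).$$
Then
$$\mathbb P(\text{no }E_\alpha\text{ holds})\le\exp(-\mu+\Delta e^{2\delta}).\tag{8}$$

Let $F$ be a $k$-face with $k\ge1$. A *trap along $F$* is an optimal checkerboard $\chi$ on $X_F$ such that:

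- the neighborhood of $\operatorname{supp}\chi$ in $X_F$ is contained in $G$;
- $\chi=1$ at the first cell of its support, in the order of $G$.

The second condition selects one of the two functions $\pm\chi$. A trap is *central* if, in each free direction, its support is at distance at least $4$ from both ends of $G$.

A set of cells is *crowded* if it is of one of the following kinds:

- two cells, each within distance $D$ of some corner;
- for some $k\ge1$, a set of $m_k+1$ cells of diameter at most $D$, all within distance $D$ of the same $k$-face.

**Lemma 9.** *We have*
$$\sum_{B\text{ crowded}}p^{|B|}=O(p\Lambda),\qquad\sum_\chi p^{|\operatorname{Pat}(\chi)|}=\Lambda-p-O(p\Lambda),$$
*whether the second sum runs over all traps or only over central traps.*

*Proof.* The first sum is $O(p^2+\sum_{k\ge1}V_kp^{m_k+1})=O(p\Lambda)$.

Along a given face, traps of a given type have between $L_i-9$ and $L_i$ positions in each free direction $i$. The same holds for central traps. So in both cases the number along $k$-faces is $c_kV_k-O(V_{k-1})$. Since $m_k>m_{k-1}$, we have $V_{k-1}p^{m_k}\le pV_{k-1}p^{m_{k-1}}=O(p\Lambda)$. ∎

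The *window* $U_\chi$ of a trap is the set of cells of $G$ within distance $4$ of its support. It has at most $10^d$ cells. The trap is *active* in $M$ if $M\cap U_\chi$ equals $\operatorname{Pat}(\chi)$ or $\operatorname{Pat}(-\chi)$.

**Lemma 10.** *Let $\chi\ne\chi'$ be central traps that are both active in $M$. Then $M\cap U_\chi$ and $M\cap U_{\chi'}$ are disjoint, and $\operatorname{supp}\chi$ does not meet $U_{\chi'}$.*

*Proof.* Suppose that the two patterns share a cell. For a cell in the pattern of a central trap, the coordinates within distance $2$ of an end of $G$ are exactly the wall coordinates. Hence the two traps lie along the same face. The shared cell is within distance $1$ of both supports, and each pattern has diameter at most $3$. So each pattern lies in the window of the other trap, and the patterns are equal. Lemma 6 gives $\chi=\pm\chi'$, and the sign convention gives $\chi=\chi'$, a contradiction.

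The window $U_{\chi'}$ is a product of intervals with at least three elements. By the table of Section 3, such an interval that meets $\operatorname{supp}\chi_i$ also meets $\operatorname{supp}T\chi_i$. If $U_{\chi'}$ met $\operatorname{supp}\chi$, it would therefore meet $\operatorname{supp}T\chi\subset M\cap U_\chi$. We have just excluded this. ∎

### 4.2 Upper bound

Each active trap costs the player a factor of two. This is the idea of [7, Lemma 4], which we need here without an additive error.

Fix an algorithm $\mathcal A$, and let $x_0$ be its first move. Let $\mathcal T$ be the set of central traps whose window avoids $x_0$. For $\chi\in\mathcal T$, let $E_\chi$ be the event $M\cap U_\chi=\operatorname{Pat}(\chi)$. We claim that
$$\mathbb P(\mathcal A\text{ solves }M_{G,p})\le(1-p)\,\mathbb P(\text{no }E_\chi\text{ holds}).\tag{9}$$

To *switch* an active trap $\chi\in\mathcal T$ is to replace $M$ by $M\mathbin\triangle\operatorname{supp}\chi$. This exchanges $\operatorname{Pat}(\chi)$ and $\operatorname{Pat}(-\chi)$. By Lemma 10, it does not affect the windows of the other active traps of $\mathcal T$. Since it is an involution, it cannot activate a new trap of $\mathcal T$ either.

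Switches therefore partition the mine assignments into classes. A class with $r$ active traps in $\mathcal T$ has $2^r$ members. They have the same size, hence the same probability, and they agree at $x_0$. Exactly one of them satisfies none of the events $E_\chi$.

If $M$ and $M'$ are in the same class, then $\mathbf 1_M-\mathbf 1_{M'}$ is a signed sum of active traps. Its image under $T$ is supported in $M\cap M'$. Thus $M$ and $M'$ show the same clue at every cell that is empty in both. If $\mathcal A$ solves both, the two runs have the same length and agree move by move, so $M=M'$.

Hence $\mathcal A$ solves at most one member of each class, and none if $x_0$ is a mine. The events $E_\chi$ do not depend on the cell $x_0$, so (9) follows.

We now apply (8), joining two traps when their windows meet. This graph has bounded degree, so $\delta=O(1)$. We have $\mathbb P(E_\chi)=(1-O(p))p^{|\operatorname{Pat}(\chi)|}$. Only $O(1)$ central traps are missing from $\mathcal T$, and they contribute $O(p^2)$ to the sum in Lemma 9. Therefore $\mu\ge\Lambda-p-O(p\Lambda)$.

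By Lemma 10, $\mathbb P(E_\chi\cap E_{\chi'})\le p^{|\operatorname{Pat}(\chi)|+|\operatorname{Pat}(\chi')|}$ for $\chi\ne\chi'$. So $\Delta=O(p\Lambda)$, and
$$\mathbb P(\text{no }E_\chi\text{ holds})\le\exp\big(-\Lambda+p+O(p\Lambda)\big).\tag{10}$$
Together with (9) and $1-p\le e^{-p}$, this proves the upper bound in Theorem 1.

### 4.3 Lower bound

Let $o=(0,\dots,0)$, and let $o'$ be the opposite corner. The algorithm $\mathcal A^*$ adapts that of [7], with a second opening move and a rule for guessing.

1. Reveal $o$. If its clue is nonzero, reveal $o'$.
2. Reveal hidden neighbors of cells showing $0$ until none remain.
3. Join two hidden cells when their distance is at most $2$, and call the connected components *islands*. Give up if an island has diameter greater than $D$.
4. Treat the islands in turn. Let $H$ be the currently hidden part of the island. List the subsets of $H$ that produce the clues shown on $N(H)\setminus H$.
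   - If some cell of $H$ belongs to none of these subsets, reveal it and repeat.
   - Otherwise, if some cell belongs to some of them but not all, reveal the first such cell and repeat. We call this move a *guess*.
   - Otherwise, pass to the next island.

No cell is adjacent to two islands. So the subsets listed in step 4 are exactly the candidates of the state $M\cap H\subset H$, and only a guess can lose in that step. When the algorithm leaves an island, all its hidden cells are mines.

Steps 2 and 3 are searches in graphs of bounded degree, and step 4 takes bounded time per island. The running time is therefore $O(n)$.

**Lemma 11.** *Suppose that $o\notin M$ and that $M$ contains no crowded set. Then steps 1 and 2 reveal no mine, and every island has diameter at most $D$.*

*Proof.* We merge boxes as in the rectangles process of bootstrap percolation [1]. Start with a one-cell box at each mine. While two boxes are at distance at most $4$, replace them by the smallest box containing both.

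A box built from $r$ mines has diameter at most $4(r-1)$. The first box built from more than $m_d$ mines would be built from at most $2m_d$, so it would contain a crowded set with $k=d$. Hence no such box appears. For the final boxes $B$, the sets $N(B)$ have diameter at most $D$ and mutual distance at least $3$.

Call the complement of their union the *sea*. All its cells are empty and have clue $0$. We claim that the sea is connected under adjacency.

Each shell $N(N(B))\setminus N(B)$ lies in the sea. It is a union of facets of the box $N(N(B))$. It includes at least one facet normal to each direction, because $N(B)$ does not span $G$. Facets normal to different directions intersect, and $d\ge2$, so the shell is connected. A path between two sea cells enters and leaves each $N(B)$ through its shell, and can be rerouted along that shell. This proves the claim.

Suppose that $o\in N(B)$ for a final box $B$. All mines of $B$ are then within distance $D$ of $o$, so $B$ is a single mine adjacent to $o$. Thus $o$ is in the sea whenever its clue is $0$. If its clue is nonzero, the mine next to $o$ is the only mine within distance $D$ of a corner. No mine is then within distance $D$ of $o'$, so $o'$ is in the sea.

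In either case step 1 is safe, and step 2 reveals the whole sea. Each island is therefore contained in one set $N(B)$. ∎

**Lemma 12.** *Under the assumptions of Lemma 11, $\mathcal A^*$ makes a guess only if $M$ contains $\operatorname{Pat}(\chi)$ or $\operatorname{Pat}(-\chi)$ for some trap $\chi$. It fails to solve $M$ only if $M$ contains $\operatorname{Pat}(\chi)$ for some trap $\chi$.*

*Proof.* Consider a guess, and let $H$ be the hidden part of the current island. Freeze each coordinate in which $H$ touches an end of $G$, at that end. This defines a face $F$, of dimension $k$ say.

The neighborhood of $H$ in $X_F$ is contained in $G$, so $M\cap H\subset H$ is an ambiguous state in $X_F$. All cells of $H$ are within distance $D$ of $F$. Since $M$ contains no crowded set, $|M\cap H|\le m_k$. This includes the case $k=0$, as $m_0=1$.

By Proposition 4, we have $k\ge1$, and there is a trap $\chi$ whose support is the set of undecided cells, with $M\cap H=\operatorname{Pat}(\pm\chi)$. The guess reveals the first cell of this support, where $\chi=1$. That cell is not in $\operatorname{Pat}(-\chi)$, so the guess fails only if $M\cap H=\operatorname{Pat}(\chi)$. ∎

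Let $\mathcal F$ consist of $\{o\}$, the crowded sets, and the sets $\operatorname{Pat}(\chi)$ for all traps $\chi$. By Lemma 12, $\mathcal A^*$ solves every assignment that contains no member of $\mathcal F$. By Lemma 9,
$$\sum_{B\in\mathcal F}p^{|B|}\le(1+O(p))\Lambda.$$
For $0\le x\le p\le1/2$ we have $1-x\ge e^{-(1+2p)x}$. So (7) gives
$$\mathbb P(\mathcal A^*\text{ solves }M_{G,p})\ge e^{-(1+O(p))\Lambda}.$$
This completes the proof of Theorem 1. ∎

### 4.4 At criticality

*Proof of Corollary 2.* Fix a small $\eta>0$. For $p\le\eta$, Theorem 1 gives
$$|W-e^{-\Lambda}|\le2C\eta\Lambda e^{-\Lambda/2}=O(\eta).$$
For $p\ge\eta$, we have $\Lambda\ge n\eta^{m_d}\to\infty$. Moreover $\mathcal T$ contains $\Omega(n)$ traps with pairwise disjoint windows, so (9) gives
$$W\le(1-p)\Big(1-\big(p(1-p)\big)^{10^d}\Big)^{\Omega(n)}.$$
This tends to $0$ uniformly on $[\eta,1]$. Letting $\eta\to0$ proves the first assertion. The others follow from the formula for $\Lambda$. ∎

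*Proof of Corollary 3.* On a cube, $V_k=\Theta(L^k)$, so Corollary 2 gives the formula for $\theta_d$. The values for $d\le4$ can be read from Section 3.2.

For larger $d$, let $m$ denote the expression minimized in (1). We maximize $\sigma=2^{(d+1)/2}k/m$ over $k$ and $I$. If $I$ contains $q$ free directions, the two summands of $m$ have product $2^{d-k-1}3^k(4/3)^q$. The inequality of arithmetic and geometric means gives
$$\sigma\le k(2/3)^{k/2}(3/4)^{q/2}.\tag{11}$$
The right side is less than $1.7$ unless $q=0$ and $k\in\{4,5,6\}$.

For $q=0$, put $u=2|I|-1-(d-k)$. Then $u\equiv d-k-1\pmod2$, and
$$m=2^{(d-k-1-u)/2}(2^u+3^k),\qquad\sigma=\frac{k\,2^{(k+u+2)/2}}{2^u+3^k}.$$
For fixed $k$, the value $\sigma$ decreases with $|u-k\log_23|$.

If $d$ is odd, the best values of $u$ for $k=4,5,6$ are $6,7,10$. They give $\sigma=256/145$, $640/371$ and $3072/1753$. The first is the largest, and it exceeds $1.7$.

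If $d$ is even, the pair $(k,u)=(5,8)$ gives $\sigma=640\sqrt2/499$. This exceeds $16/9$, which is the bound (11) for $k=4$ and $k=6$.

Finally, the condition $|I|\le d-k$ reads $d\ge k+u+1$. So the pairs $(4,6)$ and $(5,8)$ are available when $d\ge11$ and $d\ge14$, respectively. ∎

## 5 The random process

Order the cells of $G$ uniformly at random, and let $M^t$ consist of the $t$ earliest ones. Let $\tau$ be the least $t$ such that $M^t$ contains $\operatorname{Pat}(\chi)$ or $\operatorname{Pat}(-\chi)$ for some trap $\chi$. The following hitting time property is the counterpart of [7, Theorem 15], with the border taken into account.

**Theorem 13.** *Fix $d\ge2$ and let $n\to\infty$, with all sides at least $24\cdot2^d$. With probability tending to $1$, the following hold.*

- *For every $t<\tau$, the algorithm $\mathcal A^*$ solves $M^t$, and all its moves after the first are deduced to be safe.*
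- *There is a trap $\chi$ such that $M^\tau$ and $M^\tau\mathbin\triangle\operatorname{supp}\chi$ have the same size and show the same clue at every empty cell outside $\operatorname{supp}\chi$. In particular, the first move inside this support cannot be deduced to be safe.*

*Proof.* Choose $p$ so that $\Lambda=p^{-1/2}$. Since $\Lambda\ge np^{m_d}$, we have $p\to0$. Hence $\Lambda\to\infty$ and $p\Lambda\to0$.

Let $\kappa$ be an independent binomial variable with parameters $n$ and $p$, so that $M^\kappa$ has the law of $M_{G,p}$. By Lemma 9, with probability tending to $1$ the set $M^\kappa$ contains no crowded set and avoids $N(o)$. By (10), $\tau\le\kappa$ with probability tending to $1$.

On these events, every $M^t$ with $t\le\tau$ contains no crowded set and avoids $N(o)$. Lemmas 11 and 12 give the first assertion.

At time $\tau$, one of the patterns $\operatorname{Pat}(\pm\chi)$ is present. No further cell of $\operatorname{supp}\chi$ is a mine, since it would complete a crowded set. The indicator functions of $M^\tau$ and $M^\tau\mathbin\triangle\operatorname{supp}\chi$ therefore differ by $\pm\chi$. As $T\chi$ is supported on their common mines, the second assertion follows. ∎
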